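\documentclass[letterpaper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\angles}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Operator-Side Tikhonov Regularization\\ without Trajectory Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Z.~Chen recently proved last-iterate residual bounds for the forward step,
extragradient (EG), and past extragradient (PEG), each run on a monotone
Lipschitz operator plus a vanishing Tikhonov term. The rates are
$O(1/\sqrt{k})$ for the first method and $O(1/k)$ for the other two. Most of
the lemmas in that analysis serve to bound the iterates. We give a short proof
of all three theorems that needs no such bound. It rests on one observation: at
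every point of the space, lowering the Tikhonov parameter by $\varepsilon$
raises the regularized residual norm by at most $\varepsilon R$, where $R$ is
the distance from the anchor to a solution. A single induction then covers the
three methods, and a single one-step estimate covers EG and PEG. The
assumptions, algorithms, and parameters are unchanged, and the constants
improve by factors of three, two, and two.
\end{abstract}

\section{Introduction}

A monotone equation $F(x)=0$ describes, among other things, the saddle points
of a smooth convex-concave function. An iterative method for such an equation
is naturally judged by the residual $\norm{F(x_k)}$ of its last iterate.
Pulling the iterates toward the starting point $x_0$, as in Halpern iteration
\cite{Hal67}, is known to make this residual decay faster.

Chen \cite{Che26} derives such anchored methods by running a classical method
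on
\[
  G_k(x)=\eta_kF(x)+\delta_k(x-x_0),\qquad \delta_k\downarrow0.
\]
The analysis there balances three effects: the \emph{progress} of one step on
$G_k$, the \emph{drift} from $G_k$ to $G_{k+1}$, and the \emph{bias} between
$G_k$ and $\eta_kF$. Drift and bias are both multiples of $x_k-x_0$, so each
method first receives a separate proof that its trajectory is bounded. For EG
and PEG, that proof constructs the zeros of $G_k$, controls how they move, and
establishes a second contraction estimate, for the distance to those zeros.

This stage can be omitted. We need to know only how much the \emph{norm} of the
residual can \emph{increase} when the regularization is weakened. Write
$F_\lambda(x)=F(x)+\lambda(x-x_0)$, and let $R$ be the distance from $x_0$ to a
solution. Although the vector $F_\lambda(x)-F_\mu(x)$ is unbounded in $x$,
monotonicity gives
\[
  \norm{F_\mu(x)}\le\norm{F_\lambda(x)}+(\lambda-\mu)R
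  \qquad\text{for all }x\text{ and all }0\le\mu<\lambda.
\]
Taking $\mu$ to be the next parameter bounds the drift, and taking $\mu=0$
bounds the bias.

\paragraph{Contributions.}
We prove Theorems~1--3 of \cite{Che26} with smaller constants, using only
elementary inner-product inequalities. The inequality above replaces
Lemmas~1--7 of that paper, together with their appeal to maximal monotonicity
and Browder--Minty surjectivity. A single invariant replaces the recurrence
Lemma~A.1. Finally, we measure the lag of the past query in PEG by a distance
between points, which is unaffected by a change of regularization. The PEG
analysis then coincides with the EG analysis. As a by-product, PEG attains the
same bound as EG when run with the EG schedule.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes notation and reviews earlier proofs.
Section~\ref{sec:principle} contains the part of the argument that is
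independent of the method. Section~\ref{sec:main} verifies one inequality for
each method and deduces the rates. Section~\ref{sec:conclusion} summarizes.

\section{Background and Preliminaries}\label{sec:setup}

\subsection{Problem Setup}

Throughout, $\mathcal H$ is a real Hilbert space and
$F:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz with $L>0$. That is,
for all $x,y\in\mathcal H$,
\[
  \angles{F(x)-F(y),x-y}\ge0,\qquad \norm{F(x)-F(y)}\le L\norm{x-y}.
\]
We assume that $F$ has a zero $x^*$. The starting point $x_0$ is also the
anchor, and we set
\[
  R\coloneqq\norm{x_0-x^*},\qquad
  F_\lambda(x)\coloneqq F(x)+\lambda(x-x_0)\quad(\lambda\ge0).
\]
The operator $F_\lambda$ is $(L+\lambda)$-Lipschitz and $\lambda$-strongly
monotone, meaning that
$\angles{F_\lambda(x)-F_\lambda(y),x-y}\ge\lambda\norm{x-y}^2$. Given step
sizes $\eta_k>0$ and anchor weights $\delta_k\in(0,1]$, we put
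\[
  \lambda_k\coloneqq\delta_k/\eta_k,
  \qquad\text{so that}\qquad G_k=\eta_kF_{\lambda_k}.
\]

\subsection{Base Methods}

We study the following three regularized methods, exactly as defined in
\cite{Che26}.

\paragraph{Forward step.}
The regularized forward step is
\begin{equation}\label{eq:forward}
  x_{k+1}=x_k-\eta_kF_{\lambda_k}(x_k).
\end{equation}

\paragraph{Extragradient and past extragradient.}
The regularized versions of EG \cite{Kor76} and PEG \cite{Pop80} use a constant
step $\eta_k\equiv\eta$ and have the common form
\begin{equation}\label{eq:eg}
  y_k=x_k-\eta F_{\lambda_k}(z_k),\qquad
  x_{k+1}=x_k-\eta F_{\lambda_k}(y_k).
\end{equation}
Both start from $z_0=x_0$. Reg-EG takes $z_{k+1}=x_{k+1}$, and Reg-PEG takes
$z_{k+1}=y_k$. In \cite{Che26}, the point $y_k$ is called $x_{k+1/2}$ in the
first case and $\tilde x_k$ in the second.

\subsection{Related Work}

\paragraph{The anchored forward step.}
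Ryu, Yuan, and Yin \cite{RYY19} studied \eqref{eq:forward} and obtained rates
arbitrarily close to $O(1/\sqrt k)$. That rate itself is due to Chen
\cite{Che26} and, independently, to Surina et al.\ \cite{SST26}. Cai and Zheng
\cite{CZ26} extended it to monotone inclusions, and Kim and Alacaoglu
\cite{KA26} adapted their argument to stochastic problems. The proofs in
\cite{Che26,SST26,CZ26} all begin by bounding the iterates and then insert that
bound into a second recurrence.

\paragraph{Tikhonov regularization and residuals.}
The closest precedent we know for Lemma~\ref{lem:drift} is the anchoring lemma
of L.~Chen and Luo \cite{CL24}. It gives
$\norm{F(x)}\le2\norm{F_\lambda(x)}+\lambda R$ for saddle operators and is used
to remove the bias. To apply an inequality of this kind at every iteration, we
need the coefficient of $\norm{F_\lambda(x)}$ to be one and the additive error
to scale with the change in $\lambda$. For residual rates of
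Tikhonov-regularized flows in continuous time, see \cite{BN24}.

\paragraph{Extragradient and past extragradient.}
Without regularization, the EG residual norm is nonincreasing for small steps
\cite{GLG22}. For PEG, the same holds for the squared residual plus a term that
accounts for the past query \cite{GTG22,COZ22}. Chen \cite{Che26} proves
strongly monotone versions of both facts, and our one-step estimate is a
variant of those computations. The idea of treating EG and PEG together,
through the choice of the first search direction, appears in \cite{TN26}.

\paragraph{Anchored EG and PEG variants.}
The $O(1/k)$ rate was first obtained by Yoon and Ryu \cite{YR21} with a
Lyapunov function; see also \cite{LK21,TL21,BC24}. Those methods evaluate the
anchor term at $x_k$ in both lines, so they differ from \eqref{eq:eg}. For the
Reg-EG and Reg-PEG bounds, the only earlier proofs we know are those of
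\cite{Che26}. We keep the progress--drift--bias viewpoint of that paper.

\section{Operator-side regularization and residual tracking}
\label{sec:principle}

\subsection{Drift and bias at an arbitrary point}

The first statement involves no algorithm and does not use Lipschitz
continuity.

\begin{lemma}[Weakening the regularization]\label{lem:drift}
For every $x\in\mathcal H$, $\lambda>0$, and $\mu\in[0,\lambda]$,
\[
  \norm{F_\mu(x)}\le\norm{F_\lambda(x)}+(\lambda-\mu)R.
\]
\end{lemma}

\begin{proof}
Monotonicity and $F(x^*)=0$ give $\angles{F(x),x-x^*}\ge0$. Hence
\[
  \norm{F(x)}\le\norm{F(x)+\lambda(x-x^*)}
  =\norm{F_\lambda(x)+\lambda(x_0-x^*)}
  \le\norm{F_\lambda(x)}+\lambda R.
\]
With $\theta=\mu/\lambda$ we have $F_\mu=\theta F_\lambda+(1-\theta)F$, so
\[
  \norm{F_\mu(x)}\le\theta\norm{F_\lambda(x)}+(1-\theta)\norm{F(x)}
  \le\norm{F_\lambda(x)}+(\lambda-\mu)R.\qedhere
\]
\end{proof}

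\subsection{The tracking principle}

By Lemma~\ref{lem:drift}, progress at a fixed regularization level is all that
we need from a method. The numbers $m_k$ below will measure the lag of the past
query in PEG. They are zero for the other two methods.

\begin{proposition}[Progress implies the rate]\label{prop:track}
Suppose that $\delta_k\in(0,1]$ and $\lambda_k>0$ satisfy
\begin{equation}\label{eq:schedule}
  \lambda_0\ge L,\qquad
  1-\frac{\delta_k}{4}\le\frac{\lambda_{k+1}}{\lambda_k}\le1\qquad(k\ge0).
\end{equation}
Let $(x_k)_{k\ge0}$ be a sequence starting at the anchor, let $m_k\ge0$ with
$m_0=0$, and put $E_k\coloneqq\sqrt{\norm{F_{\lambda_k}(x_k)}^2+m_k^2}$. If
\begin{equation}\label{eq:progress}
  \norm{F_{\lambda_k}(x_{k+1})}^2+m_{k+1}^2
  \le\Bigl(1-\frac{\delta_k}{2}\Bigr)^2E_k^2\qquad(k\ge0),
\end{equation}
then $\norm{F(x_k)}\le2\lambda_kR$ for all $k\ge0$.
\end{proposition}

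\begin{proof}
We show by induction that $E_k\le\lambda_kR$. At the start,
$E_0=\norm{F(x_0)}\le LR\le\lambda_0R$. Suppose the claim holds at $k$. The
function $s\mapsto\sqrt{s^2+m_{k+1}^2}$ is nondecreasing and $1$-Lipschitz on
$[0,\infty)$, so Lemma~\ref{lem:drift} and \eqref{eq:progress} give
\begin{align*}
  E_{k+1}
  &\le\sqrt{\norm{F_{\lambda_k}(x_{k+1})}^2+m_{k+1}^2}
      +(\lambda_k-\lambda_{k+1})R\\
  &\le\Bigl(1-\frac{\delta_k}{2}\Bigr)\lambda_kR+(\lambda_k-\lambda_{k+1})R
  \;\le\;\lambda_{k+1}R.
\end{align*}
The last inequality is a rearrangement of
$(1-\delta_k/4)\lambda_k\le\lambda_{k+1}$. This completes the induction.
Lemma~\ref{lem:drift} with $\mu=0$ now yields
$\norm{F(x_k)}\le E_k+\lambda_kR\le2\lambda_kR$.
\end{proof}

\section{Main Results for Monotone Equations}\label{sec:main}

It remains to check \eqref{eq:schedule} and \eqref{eq:progress}. The table
lists the parameters of Theorems~1--3 in \cite{Che26}, the bounds on
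$\norm{F(x_k)}$ proved there for $k\ge1$, and the bounds proved here for
$k\ge0$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Method} & $\eta_k$ & $\delta_k$ & \textbf{Bound in \cite{Che26}}
& \textbf{Bound here}\\
\midrule
Forward step & $1/(L\sqrt{k+4})$ & $4/(k+4)$ & $24LR/\sqrt{k+3}$
& $8LR/\sqrt{k+4}$\\
Reg-EG & $1/(8L)$ & $4/(k+32)$ & $128LR/(k+31)$ & $64LR/(k+32)$\\
Reg-PEG & $1/(8L)$ & $8/(k+64)$ & $256LR/(k+63)$ & $128LR/(k+64)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The Regularized Forward Step}

\begin{theorem}[Residual bound for the forward step]\label{thm:forward}
Let $F$ be monotone and $L$-Lipschitz with a zero $x^*$, and let
$R=\norm{x_0-x^*}$. With $\delta_k=4/(k+4)$ and $2\eta_kL=\sqrt{\delta_k}$, the
iterates \eqref{eq:forward} satisfy
\[
  \norm{F(x_k)}\le\frac{8LR}{\sqrt{k+4}},\qquad k\ge0.
\]
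\end{theorem}

\paragraph{Proof outline.}
We apply Proposition~\ref{prop:track} with $m_k\equiv0$. The progress estimate
is the contraction computation of \cite{Che26}, written for two consecutive
iterates.

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
\textbf{Step 1: Schedule.}
Here $\lambda_k=4L/\sqrt{k+4}$. Thus $\lambda_0=2L$, and \eqref{eq:schedule}
holds because
\[
  1\ge\frac{\lambda_{k+1}}{\lambda_k}=\sqrt{1-\frac1{k+5}}
  \ge1-\frac1{k+5}\ge1-\frac{\delta_k}{4}.
\]

\noindent\textbf{Step 2: Progress.}
Put $u=F_{\lambda_k}(x_k)$ and $d=F(x_{k+1})-F(x_k)$. Since
$x_{k+1}-x_k=-\eta_ku$, we have $F_{\lambda_k}(x_{k+1})=(1-\delta_k)u+d$.
Monotonicity gives $\angles{d,u}\le0$, and Lipschitz continuity gives
$\norm{d}^2\le\eta_k^2L^2\norm{u}^2=\delta_k\norm{u}^2/4$. As
$0<\delta_k\le1$,
\[
  \norm{F_{\lambda_k}(x_{k+1})}^2
  \le\Bigl((1-\delta_k)^2+\frac{\delta_k}{4}\Bigr)\norm{u}^2
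  \le\Bigl(1-\frac{\delta_k}{2}\Bigr)^2\norm{u}^2,
\]
where the two coefficients differ by $\frac34\delta_k(1-\delta_k)\ge0$. This is
\eqref{eq:progress}, so $\norm{F(x_k)}\le2\lambda_kR$.
\end{proof}

\subsection{Regularized Extragradient and Past Extragradient}

\begin{theorem}[Residual bound for Reg-EG and Reg-PEG]\label{thm:eg}
Let $F$ be monotone and $L$-Lipschitz with a zero $x^*$, and let
$R=\norm{x_0-x^*}$. Take $\eta=1/(8L)$ and $\delta_k=c/(k+8c)$ with $c\ge4$.
Then the iterates \eqref{eq:eg} of both Reg-EG and Reg-PEG satisfy
\[
  \norm{F(x_k)}\le\frac{16c\,LR}{k+8c},\qquad k\ge0.
\]
\end{theorem}

The choices $c=4$ and $c=8$ give the last two rows of the table. The choice
$c=4$ also gives $64LR/(k+32)$ for Reg-PEG, which evaluates $F$ at only one new
point per iteration.

\paragraph{Proof outline.}
We apply Proposition~\ref{prop:track} with $m_k\coloneqq2L\norm{x_k-z_k}$, so
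that $m_0=0$. Strong monotonicity decreases the residual, up to an error caused
by querying at $y_k$ instead of $x_{k+1}$. This error and the next lag
$m_{k+1}$ are both controlled by $\norm{x_{k+1}-y_k}$, so one Lipschitz
estimate absorbs them.

\begin{proof}[Proof of Theorem~\ref{thm:eg}]
\textbf{Step 1: Schedule.}
Here $\delta_k\le1/8$ and $\lambda_k=8cL/(k+8c)$. Thus $\lambda_0=L$, and
\eqref{eq:schedule} holds because $c\ge4$ gives
\[
  1\ge\frac{\lambda_{k+1}}{\lambda_k}=1-\frac1{k+8c+1}\ge1-\frac{\delta_k}{4}.
\]
In particular, every $F_{\lambda_k}$ is $2L$-Lipschitz.

\smallskip
\noindent\textbf{Step 2: Progress.}
Fix $k$ and put
\[
  u=F_{\lambda_k}(x_k),\qquad v=F_{\lambda_k}(y_k),\qquad
  w=F_{\lambda_k}(x_{k+1}).
\]
Since $x_k-x_{k+1}=\eta v$, strong monotonicity gives
$\angles{u-w,v}\ge\delta_k\norm{v}^2$. Expanding the squares shows that this is
the same as
\begin{equation}\label{eq:mono}
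  \norm{w}^2\le\norm{u}^2-2\delta_k\norm{v}^2-\norm{u-v}^2+\norm{w-v}^2.
\end{equation}
Both $\norm{w-v}$ and $m_{k+1}$ are at most $2L\norm{x_{k+1}-y_k}$, the first
by Lipschitz continuity and the second because $z_{k+1}\in\{x_{k+1},y_k\}$.
Subtracting the two updates in \eqref{eq:eg} and using
$\norm{F_{\lambda_k}(z_k)-u}\le m_k$, we find
\[
  2L\norm{x_{k+1}-y_k}=\tfrac14\norm{F_{\lambda_k}(z_k)-v}
  \le\tfrac14\bigl(m_k+\norm{u-v}\bigr).
\]
Therefore
\begin{equation}\label{eq:lip}
  \norm{w-v}^2+m_{k+1}^2\le\tfrac18\bigl(m_k+\norm{u-v}\bigr)^2
  \le\tfrac14m_k^2+\tfrac14\norm{u-v}^2.
\end{equation}
Adding \eqref{eq:mono} and \eqref{eq:lip} gives
\begin{align*}
  \norm{w}^2+m_{k+1}^2
  &\le\norm{u}^2-2\delta_k\norm{v}^2-\tfrac34\norm{u-v}^2+\tfrac14m_k^2\\
  &\le(1-\delta_k)\bigl(\norm{u}^2+m_k^2\bigr).
\end{align*}
The second line uses $\frac34\ge2\delta_k$, the inequality
$2\norm{v}^2+2\norm{u-v}^2\ge\norm{u}^2$, and $\frac14\le1-\delta_k$. Since
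$1-\delta_k\le(1-\delta_k/2)^2$, condition \eqref{eq:progress} holds, and
Proposition~\ref{prop:track} gives $\norm{F(x_k)}\le2\lambda_kR$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a monotone equation, the effects of drift and bias on the residual norm can
be bounded without knowing where the iterates are. A method that contracts its
residual potential at each fixed regularization level keeps that potential
below $\lambda_kR$, provided the level decreases slowly enough. Its true
residual is then at most $2\lambda_kR$. This gives all three main theorems of
\cite{Che26}.

Lemma~\ref{lem:drift} uses the inner product, so our argument does not address
the auxiliary fixed-point propositions of \cite{Che26}, which are set in
general normed spaces. In that setting, boundedness of the iterates already
follows directly from nonexpansiveness.

\end{document}
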